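# A Short Proof of the Wasserstein Bound for Martingale Posteriors of Near-Bayes Optimal Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martingale posteriors attach uncertainty to a point estimator by letting it learn from its own predictions. The main theorem of Wang and Holmes (2024) states that, for a stable and nearly Bayes-optimal online algorithm, the result is close to the Bayesian posterior in Wasserstein distance. We give a short proof, whose core is to expand a squared norm twice. It yields a slightly smaller bound and dispenses with several of the original assumptions. The theorem as printed needs three side conditions, which we state. Counterexamples show that the printed inequality is false if any one of them is omitted.

## 1 Introduction

A Bayesian posterior describes what remains unknown after seeing the data, but it requires a prior. Often we have only an estimation algorithm that performs well on tasks like the present one. The martingale posterior (MP) [1, 2] obtains uncertainty estimates from such an algorithm: we simulate an observation from the fitted model, update the fit, and repeat.

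Why should this resemble Bayesian inference? Wang and Holmes [3] consider stable algorithms whose average error under a task distribution $\pi$ is nearly minimal. Their main theorem bounds the distance between the MP and the posterior under $\pi$ by a quantity much smaller than the spread of that posterior. The proof couples three data sequences, splits the error into three terms, and expands the drift of the algorithm to second order.

In this work we compare the MP directly with the posterior mean, which has no drift. The argument has two steps.

1. On real data the algorithm stays near the posterior mean. Expanding their squared distance shows that *their increments are also close*.
2. By stability, the algorithm makes similar increments on real and simulated data. The same expansion then keeps the MP near the posterior mean.

We need no auxiliary data sequence, no second-order expansion and no fourth moments. When the model is Lipschitz in Wasserstein distance, the second stability assumption of [3] is not needed either.

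Read literally, the statement in [3] is false in three regimes that its hypotheses do not exclude. We prove it, with the stated rate and the stated dependence of the constant, under conditions (C1)–(C3) below, which exclude those regimes.

We fix notation in §2, state the result and give examples in §3, and conclude in §4. Appendix A discusses earlier work, Appendix B contains the proof, and Appendix C contains the counterexamples.

## 2 Background

**Notations.** The parameter space $\Theta$ carries a semi-norm $\|\cdot\|$. As in the proof in [3], it comes from a semi-inner product, and we take means and limits in the associated Hilbert space, assumed separable. The data space $\mathcal Z$ is Polish under a norm $\|\cdot\|_z$. The corresponding 2-Wasserstein distances are $W_{2,\theta}$ and $W_{2,z}$. All maps and kernels are measurable. For a random vector $X$ we write $\|X\|_2:=(\mathbb E\|X\|^2)^{1/2}$.

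**Bayesian modelling.** Let $\theta_0\sim\pi$ and, given $\theta_0$, let $z_1,z_2,\dots$ be i.i.d. from $p_{\theta_0}$. Write $\pi_j$ for the posterior given $z_{1:j}$, $\bar\theta_j$ for its mean, and $q_j:=\int p_\theta\,\pi_j(d\theta)$ for the predictive distribution. The posterior *radius* $b_j:=\|\theta_0-\bar\theta_j\|_2$ is non-increasing in $j$. We observe $n$ samples and assume $b_n<\infty$.

**Martingale posteriors.** An online algorithm passes from sample size $j$ to $j+1$ by the update $\theta\mapsto\theta+\Delta_j(\theta,z)$. This is the indexing used in the proof in [3]. We run it on real data and, from time $n$, on simulated data:

$$
\begin{aligned}
\check\theta_{j+1}&=\check\theta_j+\Delta_j(\check\theta_j,z_{j+1}),\\
\hat\theta_{j+1}&=\hat\theta_j+\Delta_j(\hat\theta_j,\hat z_{j+1}),\qquad \hat z_{j+1}\sim p_{\hat\theta_j},\qquad \hat\theta_n=\check\theta_n .
\end{aligned}
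$$

For a horizon $n<N\le\infty$, the MP is $\hat p_{mp,n}:=\mathrm{Law}(\hat\theta_N\mid z_{1:n})$.

## 3 Wasserstein Bounds for Near-Optimal Algorithms

### 3.1 Setup and Main Result

**Analysis setup.** Define the *excess error* and the mean update by

$$
\varepsilon_j^2:=\|\check\theta_j-\theta_0\|_2^2-b_j^2,\qquad m_j(\theta,\theta'):=\mathbb E_{z\sim p_{\theta'}}\Delta_j(\theta,z).
$$

We recall the five assumptions of [3, §3.1]. The first two limit the bias and the sensitivity of an update.

**Assumption 1 (approximate martingale).** For some $\delta>0$, $\|m_j(\theta,\theta)\|\le j^{-1-\delta}b_j$ for all $j\ge n$ and all $\theta$.

**Assumption 2 (stability I).** For some $\iota,L_1,L_2,C_\Theta>0$ and $\eta_j\le j^{-(1+\iota)/2}$, the following hold for $n\le j<N$ and all $\theta,\theta',z,z'$.

- (i) $\|\Delta_j(\theta,z)-\Delta_j(\theta',z')\|\le\eta_j\big(L_1\|\theta-\theta'\|+L_2\|z-z'\|_z\big)$.
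- (ii) Either **(a)** $W_{2,z}^2(p_\theta,p_{\theta'})\le C_\Theta\|\theta-\theta'\|^2$, or **(b)** $W_{2,z}^2(p_\theta,p_{\theta'})\le C_\Theta\|\theta-\theta'\|$ and $\eta_j\le j^{-(3+\iota)/4}$.

The third expresses near-optimality, and the last two are technical.

**Assumption 3 (efficiency).** For some $0<s<\min\{\delta,\iota\}$ and $\nu_j\to0$, $\varepsilon_j^2\le j^{-(1-\iota+s)}\nu_jb_j^2$ for $n\le j\le N$.

**Assumption 4 (stability II).** There are linear maps $H_{\theta,j}$ with $\|H_{\theta,j}\|_{op}^2\le C_A'$ such that, for all $j,\theta,\theta'$,
$$\|m_j(\theta,\theta')-\eta_jH_{\theta,j}(\theta'-\theta)\|\le C_A\eta_j\|\theta'-\theta\|^2 .$$

**Assumption 5 (miscellaneous conditions).** (i) $\varepsilon_j\le1$ and $b_j\ge j^{-1}$ for $j\ge n$. (ii) $b_j\to0$, and $(\varepsilon_j)_{j\ge n}$ is non-increasing. (iii) $C_A\sum_{j\ge n}j^{1+s}\eta_j^2b_j^4\le\nu_nb_n^2$.

We add the following side conditions.

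- **(C1)** The sequence $\nu_j$ is non-increasing.
- **(C2)** $\iota\le1$.
- **(C3)** In case (b), $\eta_j^2\le j^{-1-s}b_n$ for $n\le j<N$.

Condition (C1) can always be arranged by replacing $\nu_j$ with $\sup_{k\ge j}\nu_k$. Condition (C2) holds in the examples of [3], which have $\iota=1$. Condition (C3) follows from the inequalities $b_j^2\ge j^{-1}$ and $j^{1/4}\eta_j\le j^{-(1+\iota)/2}$, both of which the original proof uses in case (b).

**Main result.** The inequality stated in [3] is

$$
\mathbb E\,W_{2,\theta}^2(\pi_n,\hat p_{mp,n})\le 2e^{\chi_n}\big((\chi_n+\nu_n)b_n^2+\varepsilon_n^2\big)+2\varepsilon_N^2+b_N^2, \tag{1}
$$

with $\chi_n$ as below. It is implied by the following.

**Theorem 1 (proof in App. B).** *Suppose Assumptions 1–5 and (C1)–(C3) hold. There is a constant $C$, depending only on $(C_\Theta,C_A,C_A',L_1,L_2)$, such that with $\chi_n=C/(sn^s)$,*

$$
\mathbb E\,W_{2,\theta}^2(\pi_n,\hat p_{mp,n})\le e^{\chi_n}\big((\chi_n+\nu_n)b_n^2+\varepsilon_n^2\big)+b_N^2. \tag{2}
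$$

*In particular, the left side is $o(b_n^2)$ if $n\to\infty$ and $b_N=o(b_n)$. Assumptions 5(i) and 5(iii) can be omitted, and in case (a) so can Assumption 4.*

Appendix B.1 carries out the two steps of §1 and proves the theorem with $C/s$ in place of $C$. For fixed $s$ this is already the stated rate. Appendix B.2 sharpens one estimate so that the constant is also uniform as $s\to0$.

### 3.2 Examples

The following instances of the examples in [3] recover the rates given there. Take $N=\infty$, $\eta_j=1/j$ and $\iota=\delta=1$.

**Sequential MLE.** Let $p_\theta=\mathrm{Bern}(\theta)$, let $\pi$ be uniform, and let $\Delta_j=(z-\theta)/(j+1)$. With $\|\theta\|=5|\theta|$ we have $b_j^2=25/(6j+12)\ge1/j$ and $\varepsilon_j^2=2b_j^2/j$. Case (b) applies with $s=1/2$ and $\nu_j=2j^{-1/2}$, and the bound (2) is $O(n^{-1/2}b_n^2)$.

**A regularised algorithm in high dimensions.** Let $p_\theta=\mathcal N(\theta,I_d)$, $\pi=\mathcal N(0,I_d)$ and $\Delta_j=(z-\theta)/(j+2)$, started at zero. Then $\varepsilon_j=0$, and case (a) applies with $\nu_j=0$. Letting $s\uparrow1$ gives the bound $O(b_n^2/n)$, uniformly in $d$.

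## 4 Conclusion

An efficient and stable algorithm must make nearly the same increments as the posterior mean. This is enough to show that its MP approximates the Bayesian posterior. The argument relies on an inner product, and we leave other ways of measuring estimation error open.

# Appendix

## A Additional Discussions

### A.1 Comparison with the Original Proof

The proof in [3] tracks $\hat\theta_j-\check\theta_j$. Since $\check\theta_j$ has a drift, it introduces a third data sequence drawn from $p_{\check\theta_j}$ and linearises the drift through Assumption 4. The remainder involves the squared posterior variance, which is the reason for Assumption 5(iii). In our proof the drift is multiplied by the small quantity $\varepsilon_j$, so a crude first-order bound suffices.

The last step in [3] uses the bound

$$
\sum_{n\le j<N}j^{1+s}\eta_j^2\varepsilon_j^2=O\big((\chi_n+\nu_n)b_n^2\big). \tag{3}
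$$

Assumption 3 bounds the summands only by $\nu_jb_j^2/j$, so this step implicitly requires further decay. If (3) is granted, Cauchy–Schwarz in (8) below gives (12), and App. B.1 alone yields a constant independent of $s$. Appendix B.2 is needed only because we do not assume (3).

### A.2 Related Work

Recovering a posterior from the martingale of posterior means goes back to Doob [4]. MPs were introduced in [1], and parametric versions are studied in [2]. Fong and Yiu [5] prove a predictive central limit theorem and a Bernstein–von Mises theorem for natural gradient MPs. Frazier and Wang [6] study concentration and calibration of predictive Bayesian methods. We know of no proof of the bound considered here other than that of [3].

The setting, the use of optimal transport at each step, and the closing Grönwall argument come from [3]. Bounding the quadratic variation of a small process by expanding its square is a standard energy estimate. It is familiar from the stability theory of semimartingales [7] and from backward stochastic differential equations [8]. Our contribution is to apply it to the difference between the algorithm and the posterior mean.

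## B Deferred Proofs

In this appendix $K$ denotes a constant that depends only on $(C_\Theta,C_A,C_A',L_1,L_2)$ and may change between lines. We write $x\lesssim y$ for $x\le Ky$. Sums over $j$ run over $n\le j<N$, and $N$ is finite unless stated otherwise. Put

$$
\kappa:=\frac1{sn^s},\qquad \rho^2:=b_n^2+\varepsilon_n^2,\qquad \tau^2:=\nu_nb_n^2 .
$$

The sequences $b_j$, $\varepsilon_j$ and $\nu_j$ are non-increasing, and $s<\iota\le1$. Assumptions 2 and 3 therefore give

$$
b_j^2+\varepsilon_j^2\le\rho^2,\qquad \eta_j^2\le j^{-1-s},\qquad \eta_j\varepsilon_j\le j^{-1-s/2}\tau,\qquad \sum_jj^{-1-s}\le2\kappa. \tag{4}
$$

We use two standard facts about quadratic-cost transport on a Polish space.

- An optimal plan can be chosen measurably as a function of its marginals [9, Cor. 5.22].
- For any probability measure $\lambda$, $W_2^2\big(p,\int p_\theta\,\lambda(d\theta)\big)\le\int W_2^2(p,p_\theta)\,\lambda(d\theta)$ [9, Thm. 4.8].

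### B.1 Proof for Theorem 1

**The coupling.** Let $\mathcal F_j:=\sigma(z_{1:j},\hat z_{n+1:j})$ and $\mathbb E_j:=\mathbb E(\cdot\mid\mathcal F_j)$. At step $j$, take an optimal plan between $q_j$ and $p_{\hat\theta_j}$. Using fresh randomness, draw $\hat z_{j+1}$ from the conditional law of this plan given $z_{j+1}$.

The simulated data up to time $j$ are functions of $z_{1:j}$ and independent noise. Hence, given $\mathcal F_j$, we have $\theta_0\sim\pi_j$, $z_{j+1}\sim q_j$ and $\hat z_{j+1}\sim p_{\hat\theta_j}$. Every $\mathcal F_j$-measurable $Y$ thus satisfies $\|Y-\theta_0\|_2^2=\|Y-\bar\theta_j\|_2^2+b_j^2$. In particular $\varepsilon_j=\|\check\theta_j-\bar\theta_j\|_2$.

Given $z_{1:n}$, the pair $(\theta_0,\hat\theta_N)$ couples $\pi_n$ and $\hat p_{mp,n}$. So, with $x_j:=\|\hat\theta_j-\bar\theta_j\|_2^2$,

$$
\mathbb E\,W_{2,\theta}^2(\pi_n,\hat p_{mp,n})\le\|\hat\theta_N-\theta_0\|_2^2=x_N+b_N^2. \tag{5}
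$$

Let $U_j$, $V_j$ and $B_j$ be the increments of $\hat\theta$, $\check\theta$ and $\bar\theta$ from time $j$ to $j+1$. Note that $\mathbb E_jB_j=0$. Both steps below use the following identity, valid for any adapted square-integrable sequence $X_j$:

$$
\|X_{j+1}\|_2^2=\|X_j\|_2^2+2\,\mathbb E\langle X_j,\mathbb E_j(X_{j+1}-X_j)\rangle+\|X_{j+1}-X_j\|_2^2. \tag{6}
$$

**Step 1: the algorithm makes nearly Bayesian increments.** We first claim that

$$
\|m_j(\theta,\theta')\|\le j^{-1-s}\rho+K\eta_j\|\theta-\theta'\| .
$$

Assumptions 1 and 2(i) bound the left side by $j^{-1-s}\rho+L_2\eta_jW_{2,z}(p_\theta,p_{\theta'})$. This proves the claim in case (a), and in case (b) when $\|\theta-\theta'\|\ge1$. When $\|\theta-\theta'\|<1$, it is immediate from Assumption 4.

The drift $d_j:=\mathbb E_jV_j=\mathbb E_j\,m_j(\check\theta_j,\theta_0)$ therefore satisfies

$$
\|d_j\|_2\lesssim(j^{-1-s}+\eta_j)\rho. \tag{7}
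$$

Apply (6) to $X_j=\check\theta_j-\bar\theta_j$. Since $\varepsilon_{j+1}\le\varepsilon_j$, Cauchy–Schwarz gives $\|V_j-B_j\|_2^2\le2\varepsilon_j\|d_j\|_2$. Summing,

$$
Q:=\sum_j\|V_j-B_j\|_2^2\ \lesssim\ \kappa\rho^2+\rho\sum_j\eta_j\varepsilon_j. \tag{8}
$$

By (4), the last sum is at most $3\tau\sqrt{\kappa/s}$. The AM–GM inequality now yields

$$
2Q\le\tau^2+t(\tau^2+\rho^2) \tag{9}
$$

with $t=K\kappa/s$.

**Step 2: the MP follows the posterior mean.** Let $y_j:=x_j+\rho^2$. Then $\|\hat\theta_j-\theta_0\|_2^2\le y_j$ and $\|\hat\theta_j-\check\theta_j\|_2^2\le2y_j$. By optimality of the plan and convexity,

$$
\mathbb E\|\hat z_{j+1}-z_{j+1}\|_z^2\le\mathbb E\,W_{2,z}^2(p_{\hat\theta_j},p_{\theta_0})\le
\begin{cases}C_\Theta\,y_j&\text{in case (a)},\\ C_\Theta\sqrt{y_j}&\text{in case (b)}.\end{cases}
$$

In case (b), (C3) and $b_n\le\sqrt{y_j}$ give $\eta_j^2\sqrt{y_j}\le j^{-1-s}y_j$. In both cases Assumption 2(i) then implies

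$$
\|U_j-V_j\|_2^2\lesssim j^{-1-s}y_j. \tag{10}
$$

Apply (6) to $X_j=\hat\theta_j-\bar\theta_j$. By Assumption 1, the middle term is at most $2\sqrt{x_j}\,j^{-1-s}\rho\le j^{-1-s}y_j$. The last term is at most $2\|U_j-V_j\|_2^2+2\|V_j-B_j\|_2^2$. Hence

$$
y_{j+1}\le(1+Kj^{-1-s})\,y_j+2\|V_j-B_j\|_2^2 .
$$

Iterating gives $y_N\le e^{K\kappa}(y_n+2Q)$. Subtract $\rho^2$, and use $x_n=\varepsilon_n^2$ and $e^u-1\le ue^u$, to obtain

$$
x_N\le e^{K\kappa}\big(\varepsilon_n^2+K\kappa\rho^2+2Q\big). \tag{11}
$$

**Conclusion.** Insert (9) into (11) and put $u:=t+K\kappa$. Then

$$
x_N\le e^{u}\big((1+u)(\varepsilon_n^2+\nu_nb_n^2)+ub_n^2\big)\le e^{2u}\big((2u+\nu_n)b_n^2+\varepsilon_n^2\big).
$$

By (5), this is (2) with $\chi_n=2u$. Step 1 gave $t=K\kappa/s$, and App. B.2 improves this to $t=K\kappa$, which gives $\chi_n=C/(sn^s)$. With either value the asymptotic statement follows, because $\varepsilon_n^2\le\nu_nb_n^2$.

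Finally let $N=\infty$. The bounds above are uniform over finite horizons, and $\sum_j\|B_j\|_2^2\le b_n^2$. So (9)–(11) give $\sum_j\|U_j\|_2^2<\infty$, while Assumption 1 gives $\sum_j\|\mathbb E_jU_j\|_2<\infty$. Thus $\sum_jU_j$ converges almost surely and in $L^2$, and the bound on $\|\hat\theta_N-\theta_0\|_2$ passes to the limit. ∎

**Remark.** In deriving (2) above, (C2) was used only to have $s\le1$ when summing powers of $j$. So (2) also holds for $\iota>1$ if $C$ may depend on $s$. Example 1 shows that this dependence is then unavoidable.

### B.2 Uniformity of the Constant in $s$

We show that

$$
Q\lesssim\kappa(\tau^2+\rho^2)+\sqrt\kappa\,\tau\rho, \tag{12}
$$

which gives (9) with $t=K\kappa$ by AM–GM. To do so we repeat Step 1 on the blocks $J\le j<\min\{2J,N\}$, for $J=n,2n,4n,\dots$ below $N$, after subtracting what is known at time $J$.

By (C2), $\varepsilon_j\le j^{-s/2}\tau$. Since $1-2^{-s}\ge s/2$, it follows that $\sum_J\varepsilon_J^2\le2\kappa\tau^2$.

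**Centring.** On each block apply (6) to $X_j=(\check\theta_j-\bar\theta_j)-\mathbb E_J(\check\theta_j-\bar\theta_j)$. We have $\|X_j\|_2\le\varepsilon_j$. The increment has conditional mean $d_j-\mathbb E_Jd_j$ and squared norm $\|V_j-B_j\|_2^2-\|\mathbb E_Jd_j\|_2^2$. Summing over all blocks gives

$$
Q\le\sum_J\varepsilon_J^2+\sum_j\|d_j\|_2^2+2\sum_j\varepsilon_j\|d_j-\mathbb E_Jd_j\|_2, \tag{13}
$$

where in the last sum $J$ is the start of the block containing $j$. By (4) and (7), the first two sums are $\lesssim\kappa(\tau^2+\rho^2)$.

**The centred drift.** For $J\ge2n$, put $I=J/2$ and consider the $\mathcal F_J$-measurable average

$$
G_j:=\frac1I\sum_{i=I+1}^{J}\Delta_j(\check\theta_I,z_i).
$$

Given $(\theta_0,z_{1:I})$, its terms are i.i.d. copies of $\Delta_j(\check\theta_I,z_{j+1})$, with mean $m_j(\check\theta_I,\theta_0)$. Conditional expectations are orthogonal projections, and $I\ge j/4$. Assumption 2(i) therefore gives

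$$
\begin{aligned}
\|d_j-\mathbb E_Jd_j\|_2&\le\|d_j-G_j\|_2\le\|m_j(\check\theta_j,\theta_0)-G_j\|_2\\
&\le L_1\eta_j\|\check\theta_j-\check\theta_I\|_2+I^{-1/2}\|\Delta_j(\check\theta_I,z_{j+1})\|_2\\
&\lesssim\eta_j\|\check\theta_j-\check\theta_I\|_2+j^{-1/2}\|V_j\|_2 .
\end{aligned}
$$

On the first block use (7) instead. In either case $\varepsilon_j\|d_j-\mathbb E_Jd_j\|_2\lesssim\tau j^{-(1+s)/2}g_j$, where

$$
g_j:=\begin{cases}j^{-1/2}\rho,&J=n,\\ j^{-1/2}\|\check\theta_j-\check\theta_I\|_2+\|V_j\|_2,&J\ge2n.\end{cases}
$$

**Summation.** We have $\|\check\theta_j-\check\theta_I\|_2^2\le8\varepsilon_I^2+2(b_I^2-b_{2J}^2)$ and $\sum_j\|V_j\|_2^2\le2Q+2b_n^2$. The sum of $1/j$ over a block is at most one. Telescoping thus gives $\sum_jg_j^2\lesssim\rho^2+\kappa\tau^2+Q$. By Cauchy–Schwarz in (13),

$$
Q\le K\kappa(\tau^2+\rho^2)+K\sqrt\kappa\,\tau\big(\rho+\sqrt Q\big).
$$

Since $Q<\infty$ and $K\sqrt\kappa\,\tau\sqrt Q\le(Q+K^2\kappa\tau^2)/2$, we obtain (12). ∎

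## C Counterexamples without the Side Conditions

Each construction below satisfies Assumptions 1–5 with $\delta=1$, $C_A=0$, $C_A'=1$ and fixed $(C_\Theta,L_1,L_2)$. The constant $C$ in (1) is therefore fixed. Each satisfies two of (C1)–(C3) and violates (1).

**Example 1 (conditions (C1) and (C2)).** Let $p=(1+\iota)/2\in[1,2]$ and $\eta_j=j^{-p}$, and suppose $N^{p-1}\le n/2$. Take $\theta=(\mu,u)\in\mathbb R^2$ with the Euclidean norm and $\pi=\mathcal N(0,1/n)\otimes\delta_0$. An observation $z=(x,y,w)$ has independent coordinates

$$
x\sim\mathcal N(\mu,N/n),\qquad y=u,\qquad w\sim\mathcal N(0,1),
$$

and we set $\|z\|_z^2=x^2+y^2+w^2/\eta_N^2$. Case (a) holds with $C_\Theta=1$, and $b_j^2=N/(n(N+j))\ge j^{-2}$ for $j\ge n$.

Put $v_j=\frac12+b_j^2$. For $j\ge n$,

$$
v_j-v_{j+1}\le\frac{N}{n(N+j)^2}\le\frac{N^{p-1}}{n}\,\eta_j\le\eta_jv_j .
$$

Hence $c_j^2:=v_{j+1}-(1-\eta_j)^2v_j$ lies in $[\eta_j/4,1]$. Let the algorithm stay at $(0,\sqrt{v_n})$ until time $n$, and then use

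$$
\Delta_j(\theta,z)=\big(0,\ \eta_j(y-u)+c_jw\big).
$$

Assumptions 1, 2 and 4 hold with $L_1=1$ and $L_2=2$. On real data $\mathbb E\check u_j^2=v_j$, so $\varepsilon_j^2=\frac12+\frac1n\le1$ is constant. Assumption 3 holds with $\nu_j=2nj^{1-\iota+s}$ for $j\le N$ and $\nu_j=0$ afterwards.

On simulated data $\hat u_j$ is a random walk with step variances $c_j^2$, whereas $u=0$ under $\pi_n$. Therefore

$$
\mathbb E\,W_{2,\theta}^2(\pi_n,\hat p_{mp,n})\ge\frac14\sum_{n\le j<N}j^{-p}. \tag{14}
$$

- *Without (C1).* Take $\iota=1$, $s=1/2$, $n=2$ and $N\to\infty$. The right side of (1) stays bounded, while that of (14) diverges.
- *Without (C2).* Take $s=1/k$, $\iota=1+s$, $n=k^k$, $N=(2k)^k$ and $k\to\infty$. Now $\nu_j$ is non-increasing, $\chi_n=C$ and $\nu_nb_n^2\le2$. The right side of (1) stays bounded, while that of (14) grows like $\sqrt k$.

**Example 2 (condition (C3)).** Take $\eta_j=1/j$, $\iota=1$ and a fixed $s\in(0,1)$, so that (C3) reads $b_n\ge n^{s-1}$. We show that this threshold is sharp up to a constant factor. The idea is to add noise only at parameters outside the support of the prior, which the MP visits.

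Let $n\ge5$, $N=n^2$ and $2n^{-1/2}\le\sigma\le2$. The dimension $d$ will be large in terms of $n$. Write $|\mu|_d^2=d^{-1}\sum_i\mu_i^2$. Take $\theta=(\mu,u)\in[-1,1]^{d+1}$ and $z=(x,y,w)\in\{\pm1\}^d\times[-1,1]^2$, with

$$
\|\theta\|^2=\sigma^2|\mu|_d^2+u^2,\qquad \|z\|_z^2=\sigma^2|x|_d^2+y^2+w^2 .
$$

Under $p_\theta$, the $x_i$ are independent with means $\mu_i$, and $y=u$. The last coordinate is $w=\pm\sqrt{f(\mu)}$ with an independent fair sign, where

$$
f(\mu)=\sigma\big(0.8\,n^{-1/2}-|\mu|_d\big)_+\le1 .
$$

Coupling coordinate by coordinate shows that case (b) holds with $C_\Theta=7$.

Under $\pi$ let $u=0$, and let $\mu$ have density proportional to

$$
\psi(\mu)^2\prod_i(1-\mu_i^2)^{n/2-1},\qquad \psi(\mu)=\min\big\{1,\ (10\sqrt n\,|\mu|_d-8)_+\big\}.
$$

Real data then have $y=w=0$. Without the factor $\psi^2$, the $\mu_i$ would be i.i.d. with mean zero and variance $1/(n+1)$, and $\psi$ would equal one with probability tending to one as $d\to\infty$. Hence $v:=\mathbb E|\mu|_d^2\to1/(n+1)$.

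Let $\check\mu_j$ be the sum of the first $j$ observations of $x$, divided by $n+j$. Integration by parts in the posterior gives

$$
(n+j)(\bar\mu_{j,i}-\check\mu_{j,i})=\mathbb E\big[2(1-\mu_i^2)\,\partial_i\psi/\psi\ \big|\ z_{1:j}\big].
$$

Since $\sum_i(\partial_i\psi)^2\le100n/d$, Jensen's inequality gives $\sigma^2\mathbb E|\bar\mu_j-\check\mu_j|_d^2\le\gamma^2/(n+j)^2$ for all $j$, where $\gamma\to0$ as $d\to\infty$. Also $\mathbb E|\check\mu_j-\mu|_d^2=(j(1-v)+n^2v)/(n+j)^2$. For large $d$ it follows that

$$
\frac{\sigma^2}{2(n+j)}\le b_j^2\le\frac{\sigma^2}{n+j}\qquad\text{for all }j\ge n .
$$

Start the algorithm at $(0,\gamma/\sqrt n)$ and use

$$
\Delta_j(\theta,z)=\Big(\frac{x-\mu}{n+j+1},\ \ \Big(1-\sqrt{\tfrac{j}{j+1}}\Big)(y-u)+\frac{(1-u^2)\,w}{j}\Big),
$$

with the second component set to zero for $j<n$. This update preserves $\Theta$ and satisfies Assumptions 1, 2 and 4 with $L_1=3$ and $L_2=2$. On real data $\check\theta_j=(\check\mu_j,\gamma/\sqrt j)$ for $j\ge n$, so

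$$
\varepsilon_{j+1}^2\le\frac{\gamma^2}{(j+1)^2}+\frac{\gamma^2}{j+1}\le\frac{\gamma^2}{j}\le\varepsilon_j^2\le\frac{2\gamma^2}{j}.
$$

For large $d$, Assumptions 3 and 5 thus hold with $\nu_j=1/j$, and the right side of (1) is $O(n^{-s}b_n^2)$.

On simulated data, $\hat\mu_j$ and $\hat u_j$ are martingales. For $n\le j\le3n/2$ and large $d$,

$$
\mathbb E|\hat\mu_j|_d^2\le\frac1{2n}+\sum_{i=n}^{j-1}\frac1{(n+i+1)^2}\le\frac{0.6}{n},
$$

so $\mathbb Ef(\hat\mu_j)\ge0.02\,\sigma n^{-1/2}$. Using $f(\mu)(1-u^2)^2\ge f(\mu)-2u^2$ and $\mathbb E\hat u_j^2\le\mathbb E\hat u_N^2$, we find

$$
\mathbb E\hat u_N^2\ge\sum_{n\le j\le3n/2}j^{-2}\big(0.02\,\sigma n^{-1/2}-2\,\mathbb E\hat u_N^2\big).
$$

Therefore $\mathbb E\,W_{2,\theta}^2(\pi_n,\hat p_{mp,n})\ge\mathbb E\hat u_N^2\ge c\,b_n/n$ for an absolute constant $c>0$.

This contradicts (1) for large $n$ whenever $b_n=o(n^{s-1})$. The choice $\sigma=2$, $s=3/4$ does so even though $b_j^2\ge1/j$ for all $j\ge n$. With $\sigma=2n^{-1/2}$, the expected squared distance is not even $o(b_n^2)$.
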